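\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\Id{\mathrm{Id}}
\def\cN{\mathcal N}
\def\cL{\mathcal L}
\def\cE{\mathcal E}
\def\err{\mathfrak e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian restricted isometry constants in extreme asymptotics:\\ fluctuations of order $1/n$ and sharp formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restricted isometry constants (RICs) of a matrix record how much it can distort the length of a sparse vector. Bah and Tanner gave explicit upper bounds on the RICs of order $k$ of an $n\times N$ Gaussian matrix. Their bounds hold up to a fixed tolerance when $k$, $n$ and $N$ grow proportionally and $k/N$ is small. We sharpen them throughout the range in which the RICs stay bounded. Our main result is that the upper RIC has standard deviation of exact order $(nk\log(N/k))^{-1/2}$, with exponential tails on that scale. The tolerance is therefore of order $1/n$, whereas Gaussian concentration gives $n^{-1/2}$. We also replace the upper bounds on both RICs by smaller, two-sided formulae. As an application to compressed sensing, the largest sparsity at which a given RIC condition holds takes one of two consecutive values, with probability close to one when $n/N$ is small.
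\end{abstract}

\section{Introduction}

Guarantees in sparse recovery, sparse principal component analysis and regression depend on the extreme singular values of the column submatrices of a matrix. Let $\Sigma$ be the set of unit vectors in $\mathbb R^N$ with at most $k$ nonzero entries, and let $|\cdot|$ be the Euclidean norm. The lower and upper RICs \cite{CT,BCT} of an $n\times N$ matrix $A$ are
\[
L=1-\min_{x\in\Sigma}|Ax|^2,\qquad U=\max_{x\in\Sigma}|Ax|^2-1 .
\]
In this paper $A$ has independent $N(0,1/n)$ entries, and $n\to\infty$ with $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$. Put
\[
\ve=\delta\rho,\qquad \ell=\log(1/\ve).
\]

Union bounds for $L$ and $U$ were developed in \cite{CT,BCT,BT10}. Bah and Tanner \cite{BT} made them explicit in three settings: (a) $\rho\to0$ with $\delta$ fixed, (b) $\delta\to0$ with $\rho$ fixed, and (c) $\delta\to0$ with $\rho=1/(\gamma\log(1/\delta))$. In (b) the upper RIC diverges. For the two settings that lead to recovery guarantees, their results include the following.

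\begin{theorem}[Gaussian RIC bounds \cite{BT}]\label{thm:BT}
Let $x=2\rho\log(\delta^{-2}\rho^{-3})+6\rho$, and fix $\eta>0$ and $c_u>1/3$. With probability tending to one exponentially, $\max(L,U)<(1+\eta)\sqrt{x+\eta\rho}$ in setting (a), and $U<\sqrt x+c_ux+\eta$ in setting (c) for large $\gamma$.
\end{theorem}

Stojnic \cite{St} later improved the union bounds by Gaussian comparison, Sakata and Kabashima \cite{SK} gave replica estimates, and Li, Xu and Gu \cite{LXG} proved lower bounds of the right order. Laws of large numbers for fixed or slowly growing $k$ are in \cite{CJL}. Dong, Jiang, Pham and Yao \cite{DJPY} found the first-order limit for fixed $k$ and $n\asymp\log N$, and for the Wigner analogue with growing $k$. They list the proportional Wishart case and the limit laws as open. Limit laws are known for minors of fixed size of the Gaussian orthogonal ensemble \cite{FTWY}. The recent Parisi-type formulae for related models \cite{ABC,CHI} identify limiting values. We know of no earlier result that gives the order of the fluctuations of a RIC under proportional growth.

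We first locate the RICs. Let $I(\lambda)=\frac12(\lambda-1-\log\lambda)$, and let $\lambda_-<1<\lambda_+$ solve $I(\lambda)=\rho\ell$. With $Z$ standard normal, define
\begin{equation}\label{eq:const}
\begin{gathered}
b_\pm=\frac{2\lambda_\pm I(\lambda_\pm)}{(\lambda_\pm-1)^2}\in(0,1),\qquad
\kappa(b)=-\min_{t>0}\big[I(t)+\log\P(Z^2\ge tb)\big],\\
\omega(b)=\tfrac32+\tfrac12\log(2/b)-\kappa(b).
\end{gathered}
\end{equation}
The condition $\rho\ell\le\Theta$ below covers (a), (c) for every $\gamma>0$, and all paths between them.

\begin{theorem}[Gaussian RICs: location]\label{thm:loc}
Fix $\Theta,\eta>0$. There is $\ve_0>0$ such that, if $\ve\le\ve_0$ and $\rho\ell\le\Theta$, then with probability tending to one exponentially in $n$ we have $L,U>0$ and
\[
\Big|\frac{I(1+U)}\rho-\ell-\tfrac12\log\ell-\omega(b_+)\Big|\le\eta,\qquad
\Big|\frac{I(1-L)}\rho-\ell-\tfrac12\log\ell-\omega(b_-)\Big|\le\eta .
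\]
\end{theorem}

Theorems \ref{thm:BT} and \ref{thm:loc} both allow a tolerance that does not shrink with $n$. Our main theorem finds the smallest tolerance possible for $U$.

\begin{theorem}[Gaussian upper RIC: fluctuations]\label{thm:fl}
Fix $\Theta>0$. There are $\ve_0,c,C>0$, depending only on $\Theta$, such that the following holds for all large $n$ whenever $\ve\le\ve_0$ and $\rho\ell\le\Theta$. Let $\bar U$ be the median of $U$ and let $\Delta=\sqrt{nk\log(N/k)}\,(U-\bar U)$. Then
\[
\P(\Delta>t)\le Ce^{-ct},\quad \P(\Delta<-t)\le e^{-ct^2}\quad(t\ge0),\qquad
\P(\Delta>t)\ge ce^{-Ct}\quad(0\le t\le k).
\]
In particular,
\[
\frac{c}{nk\log(N/k)}\le\operatorname{Var}U\le\frac{C}{nk\log(N/k)} .
\]
\end{theorem}

In the two settings of Theorem \ref{thm:BT} the location simplifies. Here $o(1)$ refers to the limit in $\rho$ or $\delta$, taken after $n\to\infty$.

\begin{corollary}\label{cor:ac}
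In setting (a), both $U^2$ and $L^2$ equal $\rho\,[4\ell+2\log\ell+4\omega(1/2)+o(1)]$, where $4\omega(1/2)\approx4.5$. In setting (c), $1-L$ and $1+U$ tend to the two roots of $I(\lambda)=1/\gamma$.
\end{corollary}

We do not treat setting (b) or the fluctuations of $L$, and we do not identify a limit law. The median $\bar U$ is located only to the precision of Theorem \ref{thm:loc}.

\subsection{Compressed sensing sampling theorems}

Recovery theorems typically assume $\max(L,U)\le u$ at some multiple of the sparsity. Let $K_n(u)$ be the largest $k$ for which $A$ satisfies this inequality. Although $K_n(u)$ grows linearly in $n$, it is essentially deterministic.

\begin{corollary}\label{cor:cs}
Fix $u\in(0,1)$. There are $\delta_0,c,C>0$ such that for $\delta<\delta_0$ there are integers $k_n=(I(1+u)+o(1))\,n/\log(1/\delta)$ with
\[
\P\big(K_n(u)\in\{k_n-1,k_n\}\big)\ge1-C\delta^{c}\qquad\text{for all large }n .
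\]
\end{corollary}

\section{Accuracy of main results}

\subsection{Theorem \ref{thm:loc}: the loss in the union bound}

The upper RIC bound of \cite{BCT}, which Theorem \ref{thm:BT} expands, is the root of $I(\lambda)/\rho=\ell+1+\frac12\log(e\lambda/\rho)+o(1)$. The right side exceeds the value in Theorem \ref{thm:loc} by
\[
\log\frac{\lambda_+}{\lambda_+-1}+\kappa(b_+)+o(1).
\]
The first term comes from the estimate for a single submatrix, and it diverges in setting (a). The second comes from the union bound itself. An optimal vector has almost no entries with $0<kx_i^2<b_+-o(1)$, because their columns could be exchanged profitably, and this constraint has probability about $e^{-\kappa k}$.

\subsection{Theorem \ref{thm:fl}: the scale $1/n$}

The bounds on the variance and on the upper tail match up to constants. To prove them we count well separated local maxima. The expected count falls by a constant factor when the level rises by $C(nk\ell)^{-1/2}$, and conditioning on one maximum hardly raises the others.

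Counting clusters or critical points gave bounded fluctuations in other models \cite{DSS,SZ}, where the moments can be computed precisely. Here we only compare the count with itself. The use of log-concavity of the disorder conditioned on a maximizer follows Eldan \cite{El}; see also \cite{AL}. We combine it with Harg\'e's inequality \cite{Ha}. Ehrhard's inequality is used for the lower tail as in \cite{PV}. The separation of maxima is a form of the overlap gap property \cite{GJS}.

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:ac}]
In (a) we have $b_\pm\to1/2$ and $\rho\ell^3\to0$, and $I(1+x)=\frac14x^2(1+O(x))$. In (c) we have $\rho\ell\to1/\gamma$. Apply Theorem \ref{thm:loc}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cs}]
Put $h=\log(1/\delta)$, and write $U_k$ and $\bar U_k$ to show the order. Both RICs increase with $k$, and $I(1-u)>I(1+u)$. By Theorem \ref{thm:loc}, $\bar U_k$ crosses $u$ at $k=(I(1+u)+o(1))n/h$, and there $L<u$ with probability tending to one. By passing to subsequences, Theorem \ref{thm:fl} holds uniformly for $k$ within a factor two of this value. For such $k$ we have $nk\ell\asymp n^2$.

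Let $g_i$ be the columns of $\sqrt nA$. By the Vapnik--Chervonenkis inequality, with probability $1-e^{-n}$ their empirical measure is within $C\sqrt\delta$ of Gaussian measure on every half-space. For small $\delta$, every unit vector $y$ then has $\ip{g_i}y^2\ge h/2$ for more than $n$ indices $i$. Since
\[
n(1+U_k)=\max_{|y|=1}\max_{|S|=k}\sum_{i\in S}\ip{g_i}y^2,
\]
this gives $U_{k+1}\ge U_k+h/(2n)$. Theorem \ref{thm:fl} then yields $\bar U_{k+1}\ge\bar U_k+h/(3n)$.

Choose $k_n$ with $\bar U_{k_n}$ closest to $u$. Then $\bar U_{k_n-1}\le u-h/(6n)$ and $\bar U_{k_n+1}\ge u+h/(6n)$. By Theorem \ref{thm:fl}, $U_{k_n-1}\le u<U_{k_n+1}$ except with probability $Ce^{-ch}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:loc} and \ref{thm:fl}}

From now on $\rho,\ve,\ell$ are evaluated at the finite ratios. Constants $c,C$ may depend on $\Theta$ and on tolerances already fixed, but not on $\delta,\rho,n$. Each assertion is made for $\ve$ small, depending on these constants, and then for $n$ large. A quantity is $o(1)$ if the upper limit in $n$ of its modulus tends to zero with $\ve$. In particular, powers of $n$ are $e^{o(k)}$. Set
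\[
G=\sqrt nA,\quad W=A^\top A,\quad \Lambda=k\ell,\quad \beta=\sqrt\Lambda,\quad \vt=\sqrt{\rho\ell},\quad \tau=\ell^{-1/2}\log\ell .
\]
A subscript $T$ denotes restriction to the coordinates in $T$. If $nI(\lambda)\le C\Lambda$, then $\lambda\asymp1$ and $I(\lambda)\asymp(\lambda-1)^2$.

Let $\Omega$ be the event that $\|G\|\le3\sqrt N$ and $\|W_T-\Id\|\le C_0\vt$ for all $|T|\le2k$. The standard Gaussian singular value bounds and a union bound give $\P(\Omega^c)\le e^{-5\Lambda}$ for large $C_0$. As $\binom Nk\le e^{\Lambda+k}$, we may ignore $\Omega^c$ when counting supports. For a fixed $k$-set $S$ and a uniform $k$-set $S'$,
\begin{equation}\label{eq:hyp}
\P(|S\cap S'|\ge qk)\le(e\ve/q)^{qk}.
\end{equation}

For $\theta>-1$ and $|x|\le1$, let $\cL_x$ be the likelihood ratio, relative to $G$, of a matrix with independent $N(0,\Id+\theta xx^\top)$ rows. Gaussian integration gives
\begin{equation}\label{eq:LR}
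\E[\cL_x\mid G_T]=\cL_{x_T},\qquad \E\cL_x\cL_{x'}=(1-\theta^2\ip x{x'}^2)^{-n/2}\quad\text{if }|\theta\ip x{x'}|<1 .
\end{equation}
For a unit vector $w$ and $\mu=|Aw|^2$,
\begin{equation}\label{eq:LR2}
\log\cL_{\sqrt sw}=\frac{n\theta s\mu}{2(1+\theta s)}-\frac n2\log(1+\theta s)=nI(\mu)-nI\Big(\frac\mu{1+\theta s}\Big).
\end{equation}

\subsection{Theorem \ref{thm:loc}}

We treat both RICs together. Fix a sign and write $\lambda_0=\lambda_\pm$, $b=b_\pm$ and $\kappa=\kappa(b)$. Let $\lambda(T)$ be the largest eigenvalue of $W_T$ for the sign $+$, and the smallest for the sign $-$. The \emph{level} $E(T)$ is $nI(\lambda(T))$ if $\lambda(T)$ is on the same side of $1$ as $\lambda_0$, and $0$ otherwise. We must show that the largest level of a $k$-set is $E_*+o(k)$, where
\[
E_*=k\big[\ell+1+\tfrac12\log(2e\ell/b)-\kappa\big].
\]
An eigenvalue $\lambda$ of level $(1+o(1))\Lambda$ satisfies
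\begin{equation}\label{eq:b}
n(\lambda-1)^2/(2\lambda)=(1+o(1))\Lambda/b .
\end{equation}

Call a $k$-set $S$ \emph{spiked} if all eigenvalues of $W_S$ other than $\lambda(S)$ are within $\tau\vt$ of $1$. Suppose $S$ is spiked and has level $(1+o(1))\Lambda$. If $v$ is the unit eigenvector for $\lambda(S)$, then for unit $x$ supported on $S$,
\begin{equation}\label{eq:spike}
x^\top Wx=\lambda(S)-\big(\lambda(S)-1+O(\tau\vt)\big)(1-\ip xv^2).
\end{equation}
Put $J(s)=I(1+s(\lambda_0-1))/I(\lambda_0)$. For $T\subset S$ it follows that
\begin{equation}\label{eq:sub}
E(T)\le\Lambda\big(J(|v_T|^2)+o(1)\big),\qquad E(T)\le C\Lambda(|v_T|^2+\tau)^2 .
\end{equation}

The \emph{profile} of a law of mean one on $[0,\infty)$ is the function whose value at $q$ is the integral of its quantile function over $[1-q,1]$. Let $m_v$ be the profile of the empirical law of $(kv_i^2)_{i\in S}$, so that $m_v(q)=\max_{|T|=qk}|v_T|^2$. Let $\nu$ have density proportional to $y^{-1/2}e^{-ty/2}$ on $[b,\infty)$, with $t$ the minimizer in \eqref{eq:const}. Stationarity in $t$ says that $\nu$ has mean one. Let $m$ be its profile. For small $\alpha>0$, define $m_\alpha$ in the same way on $[b+2\alpha,1/(2\alpha)]$, adjusting $t$ to keep the mean equal to one.

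\begin{lemma}\label{lem:prof}
For $0<q<1$ we have $J(m(q))<q$ and $J(m_\alpha(q))<q$.
\end{lemma}

\begin{proof}
Let $\theta_0=\lambda_0-1$. The derivative $J'(s)=\lambda_0s/(b(1+s\theta_0))$ increases from $0$ to $1/b$. Hence $J^{-1}$ is the profile of a law on $[b,\infty)$ of mean one, with density proportional to $y^{-1}(\lambda_0y/b-\theta_0)^{-2}$. The ratio of either of our densities to this one is proportional to $y^{1/2}(\lambda_0y/b-\theta_0)^2e^{-ty/2}$ on an interval, and is strictly log-concave there. The masses and means agree, so the difference of the densities has sign pattern $-,+,-$. The quantile functions therefore cross exactly once, ours being the smaller near the top. The profiles agree at $0$ and $1$, so ours is strictly smaller in between.
\end{proof}

All these objects extend continuously to $\lambda_0=1$, where $J(s)=s^2$ and $b=1/2$. By compactness, Lemma \ref{lem:prof} is uniform in $\lambda_0$ on compact subintervals of $(0,1)$, and the next lemma is uniform as well. Let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^k$.

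\begin{lemma}\label{lem:sph}
Fix $\eta>0$.
\begin{enumerate}
\item Let $\mathcal A$ be the set of $v$ with $kv_i^2<b-\eta'$ for at most $\eta'k$ indices. For small $\eta'>0$, $\sigma(\mathcal A)\le e^{-(\kappa-\eta)k}$ and $\sigma(\mathcal A\cap\{\|m_v-m\|_\infty>\eta\})\le e^{-(\kappa+c)k}$.
\item Let $\mathcal P$ be the set of $x$ with all $kx_i^2\in[b+\alpha,1/\alpha]$ and $\|m_x-m_\alpha\|_\infty\le1/\ell$. For small $\alpha>0$, $\sigma(\mathcal P)\ge e^{-(\kappa+\eta)k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=g/|g|$ with $g$ standard Gaussian. The event $||g|^2-k|\le k^{2/3}$ is independent of $v$ and has probability tending to one. On it, the density of $g$ relative to $N(0,\Id/t)$ is $e^{kI(t)+o(k)}$.

Apply Sanov's theorem to the $g_i^2$ under $N(0,\Id/t)$. Among laws on $[b,\infty)$ the rate has the unique minimizer $\nu$, with value $-\log\P(Z^2\ge tb)$. The rate has compact level sets, and weak convergence of laws of mean one to $\nu$ implies uniform convergence of profiles. This proves 1.

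For 2, use the adjusted $t$, condition each $g_i^2$ to lie in $[b+2\alpha,1/(2\alpha)]$, and apply the law of large numbers. The resulting exponent tends to $-\kappa$ as $\alpha\to0$.
\end{proof}

\subsubsection{The upper bound}

\begin{lemma}\label{lem:one}
Let $|S|=k$, and let $t=nI(\lambda)\le C\Lambda$ with $\lambda$ on the side of $\lambda_0$. For $T\subset S$,
\begin{equation}\label{eq:ext}
\P(E(S)\ge t,\ \Omega\mid G_T)\le e^{E(T)-t+Ck\log\ell}.
\end{equation}
If $\Lambda/2\le t\le2\Lambda$, then $\P(E(S)\ge t,\ S\text{ not spiked})\le e^{-t-ck\log^2\ell}$, and
\begin{equation}\label{eq:one}
\P(E(S)\ge t)\le\exp\Big(-t+\frac k2\log\frac{e(\lambda-1)^2}{\rho\lambda}+o(k)\Big).
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$, rounding a unit vector to a $1/\ell$-net of size $(3\ell)^k$ changes $x^\top Wx$ by $O(\vt/\ell)$. So if $E(S)\ge t$, some net point has $\cL_x\ge e^{t-Ck}$, where $\theta=\lambda-1$. By \eqref{eq:LR} and \eqref{eq:LR2}, $\E[\cL_x\mid G_T]\le e^{E(T)}$. Markov's inequality gives \eqref{eq:ext}.

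If $S$ is not spiked, round two eigenvectors to a net of $(C\ell)^{2k}$ orthonormal pairs. For each pair the two quadratic forms are independent $\chi_n^2/n$ variables. Their Chernoff bounds are $e^{-t+Ck}$ and $e^{-cn\tau^2\vt^2}=e^{-ck\log^2\ell}$. This gives the second claim.

Finally, integrate out the other eigenvalues in the joint Wishart density, as in \cite{Ed}. On the spiked event the density of $\lambda(S)$ at $\mu$ is at most
\[
\frac{\sqrt\pi\,(n/2)^{(n+k-1)/2}}{\Gamma(n/2)\Gamma(k/2)}\,\mu^{(n-k-1)/2}e^{-n\mu/2}\,(|\mu-1|+\tau\vt)^{k-1}.
\]
Stirling's formula and integration over levels in $[t,3\Lambda]$ give the right side of \eqref{eq:one}. Higher levels are covered by \eqref{eq:ext} with $T=\emptyset$.
\end{proof}

Identify $x$ with $-x$, and use the metric $\angle(x,x')=\arccos|\ip x{x'}|$. A \emph{peak} is a point $v\in\Sigma$ that maximizes $\pm|Gx|$ over all $x\in\Sigma$ with $\angle(x,v)\le1/2$. Almost surely, a peak has a support $S$ of size $k$ and is the eigenvector for $\lambda(S)$, and distinct peaks are more than $1/2$ apart. The global optimizer is a peak, so the next lemma proves the upper bound.

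\begin{lemma}\label{lem:first}
For $|s|\le1$, the expected number of peaks of level at least $E_*+sk$ is at most $e^{-sk+o(k)}$. For fixed $\eta>0$, the expected number of them that are not spiked or have $\|m_v-m\|_\infty>\eta$ is at most $e^{-sk-ck}$.
\end{lemma}

\begin{proof}
By \eqref{eq:b} and \eqref{eq:one}, for bounded $s$ the expected number of $k$-sets of level at least $E_*+sk$ is at most $e^{(\kappa-s+o(1))k}$. The eigenvector $v$ is uniform and independent of the spectrum. By Lemmas \ref{lem:sph} and \ref{lem:one}, it is enough to prove the following. If $S$ is spiked, has level $(1+o(1))\Lambda$, and $v\notin\mathcal A$, then given $G_S$ the probability that $v$ is a peak is at most $e^{-c\Lambda}$.

Write $\lambda=\lambda(S)=1+\theta$, fix $\zeta\ll\eta'$, and let $j=\lfloor\zeta k\rfloor$. Delete $j$ entries of $v$ with $kv_i^2<b-\eta'$ and normalize, obtaining $x$. Let $y=Gx/|Gx|$. The number of columns outside $S$ whose inner product with $y$ lies in $[\sqrt{2(1-\zeta)\ell},\sqrt{2\ell}]$ is binomial, with mean at least $k\ve^{-\zeta/2}$. So there are $j$ such columns except with probability $e^{-\Lambda}$. Let $u$ equal $j^{-1/2}$ on the first $j$ of them.

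The part of $Gu$ orthogonal to $y$ is still standard Gaussian. Hence $u^\top Wu=1+O(\zeta\vt)$ except with probability $e^{-c\Lambda}$. By \eqref{eq:b} and \eqref{eq:spike},
\[
(u^\top Wx)^2=(1+O(\zeta))\,b\zeta\theta^2,\qquad
(\lambda-x^\top Wx)(\lambda-u^\top Wu)\le(1+O(\zeta))(b-\eta')\zeta\theta^2 .
\]
The first quantity is the larger. Therefore $x+tu$, with $t=u^\top Wx/(\lambda-u^\top Wu)=O(\sqrt\zeta)$, has a Rayleigh quotient beyond $\lambda$. It is $k$-sparse and within angle $O(\sqrt\zeta)$ of $v$, so $v$ is not a peak.
\end{proof}

\subsubsection{The lower bound}

We use a truncated second moment of the likelihood ratio, as in \cite{BMVVX,PWBM}, followed by concentration, as in \cite{Fr}.

\medskip\noindent\textbf{Part 1: truncation.}
Fix a small $\eta>0$, and take $\alpha$ and $\mathcal P$ from Lemma \ref{lem:sph}. Let $\mu$ have level $E_*-C'\eta k$, where $C'$ is a large constant depending only on $\Theta$. Choose $\theta=(1+o(1))(\mu-1)$ with $(1+\theta)(1+\rho/\theta)=\mu$. Let $\mathcal T_S$ be the event that $S$ is spiked, that $|E(S)-nI(\mu)|\le k/\ell$, and that its eigenvector satisfies
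\begin{equation}\label{eq:trunc}
\|m_v-m_\alpha\|_\infty\le\tau,\qquad |v_V|^2\ge(b+\alpha/2)|V|/k\quad\text{for all }V\subset S\text{ with }|V|\ge k/\ell^2 .
\end{equation}

We claim that $\E\cL_x1_{\mathcal T_S}\to1$, uniformly for $x\in\mathcal P$ placed on $S$. Under the density $\cL_x$, the theorem of Baik and Silverstein \cite{BS} applies because $|\theta|>\sqrt\rho$. It says that $\lambda(S)-\mu\to0$, and that the other eigenvalues lie asymptotically in $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. Also $x^\top Wx-(1+\theta)\to0$. By \eqref{eq:spike}, $v=\ip vxx+w$ with $|w|^2\le C/\ell$. By invariance, $w$ has a uniform direction in $x^\perp$. So, with probability tending to one, $|w_V|^2\le Cd\log(e/d)/\ell=o(d)$ for all $V$ with $d=|V|/k\ge\ell^{-2}$. This gives \eqref{eq:trunc}.

Let $f_S$ be $1_{\mathcal T_S}$ times the $\sigma$-average of $\cL_x$ over $x\in\mathcal P$ placed on $S$. Let $F$ be the average of $f_S$ over all $S$. Then $\E F\to1$.

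\medskip\noindent\textbf{Part 2: second moment.}
Fix $q_0\ll\alpha^2\eta$. We split $\E F^2$ according to $q=|T|/k$, where $T=S\cap S'$.

For $q\le q_0$ we have $|\ip x{x'}|\le q/\alpha$, so \eqref{eq:LR} gives $\E f_Sf_{S'}\le e^{C\Lambda q^2/\alpha^2}$. The range $q\le\sqrt\ve$ contributes at most $e^{C\ve\Lambda}$. By \eqref{eq:hyp}, each $q\in[\sqrt\ve,q_0]$ contributes at most $1$.

For $q>q_0$, drop the indicator from $f_{S'}$ and condition on $G_S$. This gives
\begin{equation}\label{eq:pair}
\E f_Sf_{S'}\le e^{(\kappa+\eta)k}\sup_{\mathcal T_S}\int\cL_{x_T}\,\sigma(dx).
\end{equation}
If $q\le1-q_0$, the integral is at most $e^{E(T)}\le e^{(q-c)\Lambda}$, by \eqref{eq:sub} and Lemma \ref{lem:prof}. By \eqref{eq:hyp}, each such $q$ contributes at most $1$.

Now let $d=1-q\le q_0$. From \eqref{eq:spike}, \eqref{eq:trunc} and $J'(1)=1/b$ we get
\begin{equation}\label{eq:drop}
E(T)\le nI(\mu)-(1+\alpha/4)d\Lambda+o(k).
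\end{equation}
Moreover $\lambda(T)-1=\theta(1+O(q_0/\alpha))$, and by interlacing the other eigenvalues of $W_T$ are within $\tau\vt$ of $1$. Write $x_T=\sqrt sw$, where $w$ is uniform and independent of $s$. Let $w_1$ be its coordinate along the extreme eigenvector of $W_T$. By \eqref{eq:LR2} and \eqref{eq:b},
\[
\log\cL_{x_T}\le
\begin{cases}E(T)-c\eta^2\Lambda,&s\le1-\eta,\\
E(T)-(1-C\eta)(1-w_1^2)\Lambda/b,&s>1-\eta .\end{cases}
\]
The variable $1-w_1^2$ has the Beta$((qk-1)/2,1/2)$ law. Maximizing $y^{qk/2}e^{-(1-C\eta)y\Lambda/b}$ over $y$ therefore gives
\[
\log\int\cL_{x_T}\,\sigma(dx)\le E(T)-\tfrac k2\log(2e\ell/b)+C\eta k+Cdk\log\ell .
\]
This overlap has probability at most
\[
\binom k{dk}\binom N{dk}\Big/\binom Nk\le\exp\big(d\Lambda+2dk\log(e/d)-k(\ell+1)+o(k)\big).
\]
Combine these two bounds with \eqref{eq:pair} and \eqref{eq:drop}. Since $\sup_d[-\alpha d\ell/4+Cd\log\ell+2d\log(e/d)]=o(1)$, the contribution is at most $\exp(nI(\mu)-E_*+C\eta k)\le1$.

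Thus $\E F^2\le e^{C\ve\Lambda}$, and $\P(F>0)\ge e^{-C\ve\Lambda}$. The extreme value of $|Gx|$ over $\Sigma$ is $1$-Lipschitz in $G$. By Gaussian concentration, it falls short of $\sqrt{n\mu}$ by at most $C\sqrt{\ve\Lambda}+o(k/\beta)$, with probability tending to one exponentially. The loss in level is $C\sqrt\ve\Lambda+o(k)=o(k)$. As $\eta$ was arbitrary, Theorem \ref{thm:loc} follows.\qed

\subsection{Theorem \ref{thm:fl}}

We now take the sign $+$. Put
\[
H(x)=\beta\max(|Gx|,\sqrt n),\qquad M=\beta\sqrt{n(1+U)},
\]
so that $M=\max_\Sigma H$ when $U\ge0$. For another matrix $G'$ we write $H'$ and $M'$. For levels between $\Lambda/2$ and $2\Lambda$, increments of $H$ and of the level are comparable. By Theorem \ref{thm:loc}, the median $\bar M$ of $M$ corresponds to level $E_*+o(k)$.

Call $x$ \emph{high} if $H(x)>a_0:=\bar M-k\ell^{-1/4}$. Let $\cN(a)$ be the expected number of peaks with $H>a$, and let $\cN(a;\cdot)$ count only those with a stated property. We write $\err$ for any term bounded by $e^{-ck}$. A class of peaks is \emph{negligible} if its expected size is $\err$. The expected number of high peaks is at most $e^{o(k)}$, and the expected number of $k$-sets that carry a high vector is at most $e^{Ck}$.

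\subsubsection{Isolation of peaks}

Let $|S|\le k$. There are at most $e^{j\ell+Ck}$ sets $S'$ of size $k$ with $|S'\setminus S|=j$. So by \eqref{eq:ext}, for $z\ge0$,
\begin{equation}\label{eq:ext2}
\P\big(\Omega,\ \exists S':E(S')\ge E(S\cap S')+|S'\setminus S|\ell+z\ \big|\ G_S\big)\le e^{-z+Ck\log\ell}.
\end{equation}

\begin{lemma}\label{lem:iso}
For each small $r>0$ there is $D>0$ such that, outside a negligible class, every high peak $v$ with support $S$ has the following properties.
\begin{enumerate}
\item $\Omega$ holds, $S$ is spiked, $H(v)\le\bar M+k$, and $\|m_v-m\|_\infty\le r$.
\item $E(S')\le E(S\cap S')+|S'\setminus S|\ell+k\log^2\ell$ for all $k$-sets $S'$.
\item $H(x)\le\bar M-4D\Lambda$ for all $x\in\Sigma$ with $\angle(x,v)\ge r$ whose support meets $S$ in at least $rk$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem:first} gives 1, with any fixed tolerance on the profile, and \eqref{eq:ext2} gives 2.

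For 3, let the $k$-set $S'$ contain the support of $x$, put $q=|S\cap S'|/k$, and fix $q_0\ll r^4$. If $r\le q\le1-q_0$, then 2, \eqref{eq:sub} and Lemma \ref{lem:prof} give $E(S')\le(1-c)\Lambda$.

Suppose $q>1-q_0$. Given $G_S$, a union bound shows that, except with probability $e^{-q_0\Lambda}$,
\[
\|W_V-\Id\|+\|A_S^\top A_V\|\le C\sqrt{q_0}\,\vt\qquad\text{for all }V\subset S^c\text{ with }|V|\le q_0k,
\]
where $C$ does not depend on $q_0$. Then $x^\top Wx\le1+(\lambda(S)-1)\cos^2r+C\sqrt{q_0}\,\vt\le\lambda(S)-cr^2\vt$.
\end{proof}

Call these peaks \emph{regular}. Fix $r\le1/100$ so small that $m(r)+r<\cos^2(3/2)$ and $3r\sqrt{1+C_0\vt}\le1/2$. If $x$ shares $qk$ coordinates with $v$, then $\ip xv^2\le m_v(q)$. So a regular peak satisfies
\begin{equation}\label{eq:moat}
H(x)\le\bar M-4D\Lambda\qquad\text{for }x\in\Sigma,\quad r\le\angle(x,v)\le3/2 .
\end{equation}

If all high peaks are regular, then
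\begin{equation}\label{eq:near}
\text{every high }x\in\Sigma\text{ is within }r\text{ of a high peak.}
\end{equation}
Indeed, suppose not, and maximize $H$ over the points at distance at least $r$ from all high peaks. The maximizer is high and is not a peak, so a higher point lies within $1/2$ of it. That point is within $r$ of a high peak, which contradicts \eqref{eq:moat}.

We next label the peaks without looking at some of the columns. Fix a small $\alpha>0$ and let $B=\{1,\dots,\lceil\alpha N\rceil\}$. A \emph{centre} is a peak $p$ of the matrix $G_{B^c}$, extended by zero on $B$, with $H(p)\ge\bar M-\sqrt\alpha\Lambda$. By \eqref{eq:one}, the expected number of centres is at most $e^{C\sqrt\alpha\Lambda}$, with $C$ independent of $\alpha$.

The \emph{core} of $p$ is $\{x\in\Sigma:\angle(x,p)\le3r\}$, and its \emph{ring} is $\{x\in\Sigma:3r\le\angle(x,p)\le1\}$. Let $\cE_p(a,j)$ be the event that $H>a$ somewhere in the core and $H\le\bar M-jD\Lambda$ on the ring. The cores are disjoint, and on $\cE_p(a,1)$ the maximizer in the core is a peak. Hence
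\begin{equation}\label{eq:count}
\E\sum_p1_{\cE_p(a,1)}\le\cN(a)\qquad(a\ge a_0).
\end{equation}

Conversely, outside a negligible class, every high peak $v$ has a centre $p(v)$ within distance $r$. By exchangeability and the hypergeometric tail bound, we may assume $\alpha k/2\le|S\cap B|\le2\alpha k$. By Lemma \ref{lem:first} we may then assume $|v_B|^2\le C\alpha\log(1/\alpha)$. By \eqref{eq:spike}, the normalization of $v_{B^c}$ has $H\ge\bar M-\sqrt\alpha\Lambda$. By \eqref{eq:moat}, the best vector that vanishes on $B$ and lies within $r$ of $v$ is a centre. The map $v\mapsto p(v)$ is injective, and $H(v)>a$ implies $\cE_{p(v)}(a,4)$.

Put $y_p=Gp/|Gp|$ and $\psi=G_B^\top y_p$. Given $G_{B^c}$, the vector $\psi$ is standard Gaussian in $\mathbb R^B$. For $\xi\in\mathbb R^B$, the shift $G'=G+y_p\xi^\top$ replaces $\psi$ by $\psi+\xi$ and fixes the rest of $G$. It changes $H$ by at most $\beta|\xi|$. Give each point $z$ of the core the sign for which $\ip zp>0$. On $\Omega$ we have $|G(z-p)|\le|Gp|/2$, so $\ip{y_p}{Gz}\ge|Gz|/2$. For high $z$ in the core this gives
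\begin{equation}\label{eq:shift}
H'(z)\ge H(z)+\tfrac12\beta\ip\xi z\qquad\text{whenever }\ip\xi z\ge0 .
\end{equation}

\subsubsection{Decay of the expected number of peaks}

\begin{lemma}\label{lem:decay}
There is $c_1>0$ such that $\cN(a+s)\le e^{-c_1s}\cN(a)+\err$ for all $a\ge a_0$ and $s\ge0$.
\end{lemma}

\begin{proof}
For $s>k$ this follows from Lemma \ref{lem:first}, so let $s\le k$. Let $\pi_p$ be the probability, given $G_{B^c}$, that the core of $p$ contains a high point. We first show that $\pi_{p(v)}$ is usually very small.

Let $G'$ be $G$ with the columns in $B$ resampled. Then $\E\sum_v\pi_{p(v)}$ is at most the expected number of peaks $v$ for which some $x$ with $\angle(x,v)\le4r$ has $H'(x)>a_0$. Let the $k$-set $S'$ contain the support of such an $x$, and put $T=S'\cap(S\setminus B)$. Then $|v_T|\ge1/2$, so $r\le|T|/k\le1-\alpha/2$. Outside a negligible class, \eqref{eq:sub} and Lemma \ref{lem:prof} give $E(T)+(k-|T|)\ell\le(1-c)\Lambda$.

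The columns of $G'$ outside $S\setminus B$ are independent of $G_S$. Apply \eqref{eq:ext2} to $G'$ and the set $S\setminus B$, and sum over $S$. Outside a negligible class this gives $\E\sum_v\pi_{p(v)}\le e^{-2c'\Lambda}$ for some $c'>0$. So the peaks with $\pi_{p(v)}>e^{-c'\Lambda}$ are negligible.

Now fix $G_{B^c}$ and a centre with $\pi_p\le e^{-c'\Lambda}$. In the space of $G_B$, the $s/\beta$-neighbourhood of $\cE_p(a+s,2)$ lies in $\cE_p(a,1)$. Write the probability of the latter as $\Phi(-x)$, where $\Phi$ is the normal distribution function. Then $x\ge c_1\beta$. By Gaussian isoperimetry, the probability of the former is at most $\Phi(-x-s/\beta)\le e^{-c_1s}\Phi(-x)$. Sum over $p$ and use \eqref{eq:count}.
\end{proof}

The function $\cN$ is continuous and $\cN(\bar M)\ge1/2$. Choose $a_*\ge\bar M$ with $\cN(a_*)=1/2$. Then
\begin{equation}\label{eq:up}
\P(M>a_*+s)\le e^{-c_1s}+\err\qquad(s\ge0).
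\end{equation}
The remaining task is to prove that $a_*\le\bar M+C$.

We also need an estimate in the opposite direction. Let $G_1$ be an independent copy of $G$. For $0\le s\le\Lambda/2$ put
\[
G'=\sqrt{1-s/\Lambda}\,G+\sqrt{s/\Lambda}\,G_1,\qquad X_z=\ip{Gz}{G_1z}/\sqrt n .
\]
The matrix $G'$ has the law of $G$. If $\Omega$ holds for $G$ and $G_1$, and $X_z\ge0$, expanding the square gives $|G'z|^2-|Gz|^2\ge(\sqrt sX_z-2C_0s)\sqrt n/\beta$. So on this event, for a large constant $C_1$,
\begin{equation}\label{eq:noise}
|Gz|\ge\sqrt n\ \text{ and }\ X_z\ge C_1\sqrt s\quad\Longrightarrow\quad H'(z)\ge H(z)+s .
\end{equation}
Given $G$ and such a $z$, the condition on $X_z$ has probability at least $ce^{-Cs}$. Apply this to the maximizer, and then to each regular peak. We obtain
\begin{equation}\label{eq:low}
\begin{aligned}
\P(M>\bar M+s)&\ge ce^{-Cs}&&(0\le s\le k),\\
\cN(a_*+s)&\ge ce^{-Cs}&&(s\text{ fixed}).
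\end{aligned}
\end{equation}
For the second bound, note that $|H'-H|\le C\sqrt{sN}\le D\Lambda$ for large $n$. By \eqref{eq:moat}, each raised peak therefore yields a separate peak of $G'$.

\subsubsection{Delocalization of peaks}

Let $\mathcal D$ be the set of $v\in\Sigma$ with $\sum_{i:v_i\ne0}e^{kv_i^2/K_1}\le K_1k$. By Jensen's inequality,
\begin{equation}\label{eq:mD}
m_v(q)\le K_1q\log(K_1/q)\qquad(v\in\mathcal D).
\end{equation}

\begin{lemma}\label{lem:del}
For a large constant $K_1$ and all $a\ge a_0$, $\cN(a;v\notin\mathcal D)\le\cN(a)/2+\err$.
\end{lemma}

\begin{proof}
Let $j_0=\lceil2\log n\rceil$. It suffices to show, for a large constant $K$, that
\begin{equation}\label{eq:del}
\cN(a;kv_1^2\ge Kj)\le\ve e^{-j}\cN(a)+\err\qquad(2\le j\le j_0).
\end{equation}
Indeed, by symmetry the peaks with some $kv_i^2\ge Kj_0$ then have expected number at most $\cN(a)/n+\err$. Summed over the other peaks, $\sum_{i\in S}e^{kv_i^2/(2K)}$ has expectation at most $Ck\cN(a)+\err$. Markov's inequality gives the lemma. Below, factors $e^{C\ell j}$ do not affect $\err$, because $j\le j_0$.

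\medskip\noindent\textbf{Part 1: spreading a large entry.}
Let $Q$ be the expected number of peaks above $a$ with $kv_1^2\ge Kj$ and $0<kv_i^2\le2$ for $2\le i\le j$. Every peak has at least $k/2$ entries of the latter kind. By exchangeability,
\begin{equation}\label{eq:Q}
Q\ge(\ve/3)^{j-1}\cN(a;kv_1^2\ge Kj).
\end{equation}

Let $O(j)$ act on the coordinates $[j]=\{1,\dots,j\}\subset B$. For a centre $p$, consider the points of its core with at most $k-j$ nonzero entries outside $[j]$. This set is $O(j)$-invariant. Let $\mathcal R_p$ be the event that
\begin{itemize}
\item $H$ has a unique maximizer $z$ on this set, with $H(z)>a$ and $k|z_{[j]}|^2\ge Kj$;
\item $H(Ox)\le\bar M-3D\Lambda$ for all $x$ in the ring and all $O\in O(j)$.
\end{itemize}
This event is invariant under $G\mapsto GO$. So, given $G_{B^c}$ and $\mathcal R_p$, the direction $w$ of $z_{[j]}$ is uniform.

Outside a negligible class, a peak $v$ counted by $Q$ makes $\mathcal R_{p(v)}$ occur with $z=v$. To check the second condition, delete the $j$ smallest entries of the $(k+j)$-sparse vector $Ox$ and normalize. This moves it by at most $2\sqrt{j/k}$ and changes $H$ by at most $6\beta\sqrt{Nj/k}\le D\Lambda$. Then \eqref{eq:moat} applies.

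For such a peak $1-w_1^2\le2/K$, which has probability at most $C^jK^{-(j-1)/2}$. On the other hand, all $jw_i^2\ge1/4$ with probability at least $c^j$. Therefore
\begin{equation}\label{eq:QQ}
Q\le C^jK^{-(j-1)/2}Q'+\err .
\end{equation}
Here $Q'$ is the expected number of centres for which $\mathcal R_p$ holds and $kz_i^2\ge K/4$ for all $i\le j$.

\medskip\noindent\textbf{Part 2: bounding $Q'$.}
Split according to the set $V=\{i\le j:|\psi_i|\le3\sqrt\ell\}$ and the signs of $z$ on $V$. Shift by the vector $\xi$ that equals $\sqrt\ell\operatorname{sign}(z_i)$ on $V$ and vanishes elsewhere. This lowers the Gaussian density by a factor of at most $e^{4\ell|V|}$. By \eqref{eq:shift}, the shifted matrix lies in $\cE_p(a+|V|\ell\sqrt K/4,1)$. It still has $|\psi_i|>3\sqrt\ell$ on $[j]\setminus V$.

The probability that more than $k$ entries of $\psi$ exceed $3\sqrt\ell$ in modulus is at most $e^{-3\Lambda}$, so this case contributes $\err$. The events $\cE_p$ are invariant under permutations of $B$. Hence the condition on $[j]\setminus V$ contributes a factor of at most $(\ve/\alpha)^{j-|V|}$. If $c_1\sqrt K/4\ge5$, then \eqref{eq:count} and Lemma \ref{lem:decay} give
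\[
Q'\le\sum_V(2\ve)^{|V|}(\ve/\alpha)^{j-|V|}\cN(a)+\err\le(3\ve/\alpha)^j\cN(a)+\err .
\]
With \eqref{eq:Q} and \eqref{eq:QQ}, this proves \eqref{eq:del} for large $K$.
\end{proof}

\subsubsection{The effect of a spike on distant vectors}

For $v\in\mathcal D$ let $\Sigma_v=\{z\in\Sigma:\sum_i|z_iv_i|\le\ell^{-3/4}\}$. Call a random variable $X$ \emph{controlled} if $\P(X>a_*+s)\le Ce^{-cs}+\err$ for all $s\ge0$. By \eqref{eq:up}, $M$ is controlled. An average of two controlled variables is controlled.

\begin{lemma}\label{lem:x}
For each constant $K$, the variable $\max_{z\in\Sigma_v}[H(z)+K\Lambda\ip zv^2]$ is controlled, uniformly over deterministic $v\in\mathcal D$.
\end{lemma}

\begin{proof}
Write $v=u+u'$, where $u'$ keeps the entries with $kv_i^2>K_2$. We have $\ip zv^2\le2\ip zu^2+2\ip z{u'}^2$. After multiplying $K$ by four, it is enough to treat $u'$ and $u$ separately.

\medskip\noindent\textbf{Part 1: the large entries.}
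Let $\xi$ be a uniform signed permutation of $u'$ in $\mathbb R^N$, and let $R=\ip\xi{u'}$. We claim that for any constant $K'$, if $K_2$ is large, then
\begin{equation}\label{eq:mgf}
\P(|R|\ge x)\le2e^{-2K'\Lambda x^2}\quad\text{for all }x\ge0,\qquad\text{and hence}\qquad \E e^{K'\Lambda R^2}\le3 .
\end{equation}
We have $|R|\le|u'|^2$, which is as small as we wish when $K_2$ is large. For $\ell^{-2/3}\le x\le|u'|^2$, \eqref{eq:mD} shows that $|R|\ge x$ requires the supports to share at least $4K'x^2k$ points. Then \eqref{eq:hyp} gives the claim.

For smaller $x$, put $w_i=\sqrt ku_i'$. The variables $|\xi_i|$ are negatively associated \cite{JP}. So the expectation of a product of nonnegative increasing functions of them is at most the product of the expectations. Using $v\in\mathcal D$, for $0\le t\le\ell^{2/5}$ we get
\[
\log\E e^{ktR}\le\sum_i\log\big(1+\ve(e^{Ct^2w_i^2}-1)\big)
\le Ct^2\Big(\sqrt\ve\,k+\sum_{w_i^2\ge c\ell^{1/5}}w_i^2\Big)\le\frac{kt^2}{\ell^2}.
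\]
Here we used that $\log(1+\ve(e^y-1))$ is at most $\sqrt\ve y$ for $y\le\ell/2$, and is always at most $y$. Chernoff's bound with $t=3K'\ell x$ completes \eqref{eq:mgf}.

Let $g$ be standard Gaussian in $\mathbb R^n$, and put $G'=G+\sqrt\theta\,g\,u'^\top$ with $\theta=CK\vt$. Suppose $\Omega$ holds and some $z\in\Sigma_v$ has $H(z)+K\Lambda\ip z{u'}^2>a\ge a_*$. With probability at least $1/3$ over $g$, we have $|G'z|^2\ge|Gz|^2+n\theta\ip z{u'}^2/2$, and so $M'>a$.

The law of $M'$ is unchanged if $u'$ is replaced by $\xi$. The matrix $G'$ then has density $\E_\xi\cL_\xi$. By \eqref{eq:LR} and \eqref{eq:mgf} with $K'=C^2K^2$, the second moment of this density is at most $3$. Hence $\P(M'>a)\le\sqrt{3\P(M>a)}$, which proves control for $u'$.

\medskip\noindent\textbf{Part 2: the bounded entries.}
Vectors with $\beta|\ip zu|<1$ are covered by \eqref{eq:up}. The others have $t\le\beta|\ip zu|<2t$ for an integer $t$ with $1\le t^2\le k\ell^{-1/2}$. So it suffices to prove, for these $t$,
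\begin{equation}\label{eq:flat}
\P\big(\exists z\in\Sigma:\ H(z)>a_*+s-4Kt^2,\ \beta|\ip zu|\ge t\big)\le e^{-c_1s-c_1t^2/2}+\err .
\end{equation}
We use centres with a new value of $\alpha$, chosen below. By invariance we may replace $u$ by $\xi$, obtained by placing its entries uniformly in $B$ with random signs.

A vector $z$ as in \eqref{eq:flat} is high. By \eqref{eq:near}, except with probability $\err$ it lies in the core of a centre $p$ whose ring has $H\le\bar M-4D\Lambda$. At the cost of a factor two, assume $\ip z\xi>0$. Put $h=(8K+2)t$, so that $h^2=o(k)$. By \eqref{eq:shift},
\begin{equation}\label{eq:land}
G+hy_p\xi^\top\in\cE_p(a_*+s+t^2,1).
\end{equation}
Given $G_{B^c}$, this shifted matrix has density $f(\psi)=\E_\xi e^{h\ip\xi\psi-h^2|u|^2/2}$ relative to $G$, and $\E f^2\le e^{h^2}$.

We now bound $f$. For real $x$ and $y=|x|\sqrt{K_2/k}$,
\[
\E\cosh(x\xi_1)\le1+\frac{x^2|u|^2}{2|B|}e^{y},\qquad
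\E\cosh(x\xi_1)\le1+\frac\ve\alpha(\cosh y-1)\le e^{2y^2/\ell}.
\]
The last inequality is checked separately for $y\le\ell/2$ and $y>\ell/2$. Put $\zeta=h\sqrt{K_2/k}=o(1)$. Negative association gives
\[
\log f(\psi)\le\frac{h^2|u|^2}2\Big(\frac1{|B|}\sum_{|\psi_i|\le2\sqrt\ell}\psi_i^2e^{\zeta|\psi_i|}-1\Big)+\frac{2K_2h^2}\Lambda\sum_{|\psi_i|>2\sqrt\ell}\psi_i^2 .
\]
Let $\eta=c_1/(2(8K+2)^2)$. The terms of the first sum have mean $1+o(1)$ and are bounded by $\ve^{-o(1)}$. By Hoeffding's inequality, the bracket exceeds $\eta$ with probability at most $e^{-\Lambda}$. Also $\E[e^{Z^2/4};|Z|>2\sqrt\ell]\le2\ve$. So the second sum exceeds $\eta\Lambda/(4K_2)$ with probability at most $e^{2k-\eta\Lambda/(16K_2)}$.

Thus $\P(f>e^{\eta h^2})\le e^{-c'\Lambda}$, where $c'$ does not depend on $\alpha$. By Cauchy--Schwarz, this event has probability at most $e^{-c'\Lambda/3}$ under the shifted law. Choose $\alpha$ so small that the expected number of centres is at most $e^{c'\Lambda/4}$. Sum the probability of \eqref{eq:land} over $p$ and use \eqref{eq:count}. The left side of \eqref{eq:flat} is then at most
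\[
2e^{\eta h^2}\cN(a_*+s+t^2)+\err .
\]
Since $\eta h^2=c_1t^2/2=o(k)$, Lemma \ref{lem:decay} gives \eqref{eq:flat}.
\end{proof}

\begin{lemma}\label{lem:y}
Let $g$ be an independent standard Gaussian vector in $\mathbb R^n$, and let $Y_z=\ip g{Gz}/\sqrt n$. For some $c_2>0$, the variable $\max_{z\in\Sigma}[H(z)+c_2Y_z^2]$ is controlled.
\end{lemma}

\begin{proof}
Fix $G\in\Omega$. The increments of $Y$ have standard deviation at most $C|z-z'|$, and $\Sigma$ has Gaussian width at most $C\beta$. So $\sup_\Sigma|Y_z|\le C_2\beta$ except with probability $\err$.

For $C\le t\le C_2\beta$, let $\Sigma(t)=\{z\in\Sigma:H(z)>a_*-c_3t^2\}$ and $w_t=\E_g\sup_{\Sigma(t)}|Y_z|$. For small $c_3$, all points of $\Sigma(t)$ have $|Gz|\ge\sqrt n$. The process $X$ of \eqref{eq:noise} satisfies
\[
\E_{G_1}(X_z-X_{z'})^2=\tfrac1n\big(|Gz|^2+|Gz'|^2-2\ip{Gz}{Gz'}\ip z{z'}\big)\ge\min_\pm\E_g(Y_z\pm Y_{z'})^2 .
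\]
So $|Y_z|$ has sub-Gaussian increments in the metric of $X$. Talagrand's comparison theorem \cite{Ta} bounds the expected oscillation of such a process by $C\,\E\sup X$. Hence $w_t\le C+C\,\E_{G_1}\sup_{\Sigma(t)}X_z$.

If $w_t\ge t$, concentration gives $\sup_{\Sigma(t)}X_z>ct$ with probability at least $3/4$. For small $c_3$, \eqref{eq:noise} with $s=2c_3t^2$ then gives $M'>a_*+c_3t^2$. Thus $\P(\Omega,\ w_t\ge t)\le2\P(M>a_*+c_3t^2)$. If $w_t<t$, we apply Gaussian concentration to $Y$. With \eqref{eq:up}, the two cases give
\[
\P\big(\sup\nolimits_{\Sigma(t)}|Y_z|\ge2t\big)\le Ce^{-ct^2}+\err .
\]

Let $c_2=c_3/16$ and let $s$ be large. If $H(z)+c_2Y_z^2>a_*+s$ and $M\le a_*+s/2$, then $t=\lfloor|Y_z|/2\rfloor$ satisfies $t\ge c\sqrt s$ and $z\in\Sigma(t)$. Sum over these $t$.
\end{proof}

We combine the two lemmas. Let $v\in\mathcal D$ and $G'=G+\sqrt\theta\,gv^\top$, with $0\le\theta\le C\vt$. When $|g|^2\le2n$, expanding $|G'z|^2$ gives, for a large constant $K$,
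\[
H'(z)\le H(z)+C\beta|\ip zvY_z|+C\Lambda\ip zv^2\le\tfrac12\big[H(z)+K\Lambda\ip zv^2\big]+\tfrac12\big[H(z)+c_2Y_z^2\big].
\]
So $\max_{\Sigma_v}H'$ is controlled. Its second moment is polynomial in $n$, so integrating the tail gives
\begin{equation}\label{eq:pl}
\E\big(\max\nolimits_{\Sigma_v}H'-a_*-s\big)_+\le Ce^{-cs}+\err\qquad(s\ge0).
\end{equation}

\subsubsection{Conditioning on a peak}

Harg\'e's inequality \cite{Ha} states the following. If $X$ has a log-concave density with respect to the law of a centred Gaussian vector $X_0$, then $\E\Psi(X-\E X)\le\E\Psi(X_0)$ for every convex $\Psi$.

Fix $S$, and condition on the top singular triple $(\varsigma,y,v)$ of $G_S$. Write $G_S=\varsigma yv^\top+\tilde G$, where $\tilde Gv=0$ and $\tilde G^\top y=0$. By the joint density of the singular values, the density of $\tilde G$ with respect to the standard Gaussian on this subspace is proportional to
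\[
\det(\varsigma^2\Id-\tilde G^\top\tilde G)\,1_{\|\tilde G\|<\varsigma}\ \propto\
\det\begin{pmatrix}\varsigma\,\Id&\tilde G\\ \tilde G^\top&\varsigma\,\Id\end{pmatrix}1_{\|\tilde G\|<\varsigma}.
\]
This is log-concave, since $\log\det$ is concave on positive definite matrices.

Condition also on $v$ being a peak. This means $|Gx|\le\varsigma$ for all $x\in\Sigma$ with $\angle(x,v)\le1/2$, which is a convex constraint on $(\tilde G,G_{S^c})$. The conditional law is invariant under $G\mapsto(2yy^\top-\Id)G$ and under $G_{S^c}\mapsto-G_{S^c}$. So $(\tilde G,G_{S^c})$ has mean zero.

Suppose $v\in\mathcal D$ and $\beta\varsigma\le\bar M+k$. The function $\Psi(G)=(\max_{\Sigma_v}H-a_*-s)_+$ is convex and invariant under left rotations. Let $G_1$ be a fresh Gaussian matrix. Harg\'e's inequality, followed by Jensen's inequality for the missing Gaussian directions, gives
\[
\E[\Psi(G)\mid\varsigma,y,v,\ v\text{ is a peak}]\le\phi(\varsigma):=\E\Psi\big(\varsigma yv^\top+G_1(\Id-vv^\top)\big).
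\]
The function $\phi$ is convex and even, so it increases on $[0,\infty)$. Since $\varsigma^2\le n(1+C\vt)$, some $\theta\le C\vt$ satisfies $\sqrt{1+\theta}\,\E|g|\ge\varsigma$. By Jensen's inequality and rotation invariance,
\[
\phi(\varsigma)\le\E\phi\big(\sqrt{1+\theta}\,|g|\big)=\E\Psi\big(G_1+\sqrt\theta\,gv^\top\big).
\]
By \eqref{eq:pl}, the right side is at most $1/2$ when $s$ is a large constant $s_0$. Put $a_1=a_*+s_0+1$. By Markov's inequality, $H\le a_1$ on $\Sigma_v$ with conditional probability at least $1/2$.

Now apply Lemma \ref{lem:iso} with a smaller $r$, depending on $K_1$. Let $v\in\mathcal D$ be a regular peak, and let $v'\in\mathcal D$ be another high peak whose support shares $qk$ points with that of $v$. Property 3 gives $q<r$. Property 2, \eqref{eq:sub} and \eqref{eq:mD} then give
\[
\Lambda\le C\Lambda q^2\log^2(K_1/q)+(1-q)\Lambda+Ck\log^2\ell .
\]
For small $r$ this forces $q\le C\ell^{-1}\log^2\ell$. By \eqref{eq:mD} and Cauchy--Schwarz, $v'\in\Sigma_v$.

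So at most one regular peak $v\in\mathcal D$ above $a_1$ can have $H\le a_1$ on $\Sigma_v$. Take the expected number of such peaks, and use Lemma \ref{lem:del} and \eqref{eq:low}. This gives
\begin{equation}\label{eq:key}
\P(M>a_1)\ge\tfrac14\cN(a_1)-\err\ge c_4>0 .
\end{equation}

\subsubsection{The tail bounds}

Since $M$ is convex in $G$, Ehrhard's inequality \cite{Eh} says that $\varphi(a)=\Phi^{-1}(\P(M\le a))$ is concave. By \eqref{eq:key}, $\varphi(a_1)\le\Phi^{-1}(1-c_4)$. By \eqref{eq:up}, $\varphi(a_1+C)\ge\Phi^{-1}(1-c_4/2)$. So $\varphi$ has slope at least $c$ to the left of $a_1$. As $\varphi(\bar M)=0$, we conclude that
\[
a_*\le a_1\le\bar M+C,\qquad \P(M\le\bar M-s)\le\Phi(-cs)\quad(s\ge0).
\]

Now \eqref{eq:up} gives $\P(M>\bar M+s)\le Ce^{-cs}$ for $s$ up to any constant multiple of $k$. From there up to $c\Lambda$, a union bound with \eqref{eq:one} gives $e^{Ck-cs}$, which suffices. Beyond $c\Lambda$ we use the Gaussian concentration bound $e^{-s^2/(2\Lambda)}$. So $\P(M>\bar M+s)\le Ce^{-cs}$ for all $s\ge0$.

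Finally, with $s=M-\bar M$,
\[
\Delta=\frac{2\bar M}{\sqrt{n\Lambda}}\,s+\frac{s^2}{\sqrt{n\Lambda}},\qquad \bar M\asymp\sqrt{n\Lambda}\ge c\Lambda .
\]
The second term of $\Delta$ is nonnegative, and it has an exponential tail by Gaussian concentration. This gives both upper bounds on the tails of $\Delta$, and \eqref{eq:low} gives the lower bound. The variance bounds follow from these tails and $\P(\Delta\le0)=1/2$. Theorem \ref{thm:fl} is proved.\qed

\end{document}
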